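\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{mainResult}{Main Result}
\theoremstyle{definition}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{alg}{Algorithm}

\title{Estimation of Angles of Arrival with Failing Antennas --\\
Order $m^2$ Separated Sources from Any $(\frac12+\eps)m$\\ Elements of a Random Array}
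\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An array of $m$ antennas can resolve order $m^2$ uncorrelated sources from its covariance matrix, but the standard designs that do so are fragile. We show that this fragility can be avoided. Draw a large number $m$ of antennas uniformly from a square ($d=2$) or cube ($d=3$) of suitable size. With probability at least $1-\eps$, \emph{every} set of $(\frac12+\eps)m$ of them recovers \emph{every} positive measure on $\sph^{d-1}$ whose atoms are separated by $\Delta=C(\eps)m^{-2/(d-1)}$. Recovery by $TV$-minimization is exact, and a noisy version is stable. The separation allows order $m^2$ sources, with no logarithmic loss. If up to $(\frac14-\eps)m$ unidentified antennas deliver arbitrary data, semidefinite programming still gives stable recovery. For stable recovery, the fractions $\frac12$ and $\frac14$ are optimal among all arrays of diameter at most $\Delta^{-2+a}$, $a>0$; our arrays have diameter of order $\Delta^{-1}$. In contrast, an array lying in a hyperplane, such as a linear array, can withstand $\eps m$ failures with polynomial noise amplification only at a separation that leaves room for $O(m\log^{d-1}m)$ sources.
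\end{abstract}

\section{Introduction}

This paper concerns the estimation of the \emph{directions of arrival} (DoAs) of $s$ plane waves by an array of $m$ antennas, many of which may be broken. Applied directly, subspace methods such as MUSIC \cite{schmidt} and ESPRIT \cite{roy} require $s<m$. For uncorrelated waves, however, each \emph{pair} of antennas supplies a measurement, namely an entry of the covariance matrix. Minimum redundancy, nested and co-prime arrays \cite{moffet,nested,coprime} exploit this to resolve order $m^2$ sources. The directions can then be found without a grid by minimizing the total variation ($TV$) norm over measures \cite{cfg,tan}.

These designs are efficient because few pairs of antennas have the same difference of positions. For the same reason, a failure creates holes in the difference set. Liu and Vaidyanathan developed a theory of this fragility \cite{liu19}, and several designs reduce it by repeating differences \cite{liu18,fractal,rmra}. Repetition is expensive. A difference that is to survive any $k$ failures must be realized by at least $k+1$ pairs, so at most $m^2/(k+1)$ differences can be protected. If $k$ is a fixed fraction of $m$, only order $m$ remain, and the advantage of a sparse array is gone.

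\subsection{TV-Minimization with Failing Antennas}

Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder \cite{source} studied $TV$-minimization for arbitrary planar arrays and proved approximate recovery of sufficiently strong peaks. In comparing full and co-prime grids, they also pointed out the conflict between efficiency and robustness to failures. We show that in their setting of general geometries this conflict can be removed.

As in \cite{source}, the sources form a measure $\mu_0=\sum_{j=1}^s c_j\delta_{\theta_j}$ with $c_j>0$ and $\sum_jc_j=1$, and the data are $b\approx M\mu_0$, where $M\mu_0$ is the covariance matrix. We let $\mu_0$ live on $\sph^{d-1}$, $d\in\{2,3\}$. If the set $I$ of working antennas is known, we solve
\begin{equation}
\min\norm{\mu}_{TV}\ \text{ subject to }\ (M\mu)_{kl}=b_{kl},\quad k,l\in I, \tag{$\calP_{I}$}\label{eq:P}
\end{equation}
over complex measures. For noisy data we fix $\rho\geq1$ and solve
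\begin{equation}
\min\norm{M\mu-b}_I\ \text{ subject to }\ \mu\geq0,\ \norm{\mu}_{TV}\leq\rho, \tag{$\calP_{I}^{\rho}$}\label{eq:Pe}
\end{equation}
where $\norm{A}_I^2=m^{-2}\sum_{k,l\in I,\,k\neq l}|A_{kl}|^2$.

\begin{mainResult}[Streamlined version of Theorem \ref{th:main}]
For every $\eps\in(0,\frac14)$ and all large $m$, there is an array of $m$ antennas in $\R^d$ with the following property. Let the $\theta_j$ be separated by $C(\eps)m^{-2/(d-1)}$, which permits $s$ of order $m^2$. Then, for any set $I$ of at least $(\frac12+\eps)m$ antennas, \eqref{eq:P} recovers $\mu_0$ exactly and \eqref{eq:Pe} recovers it stably. If $|I|\geq(\frac34+\eps)m$, stable recovery is possible without knowing $I$, whatever the other antennas report. The stability constants do not depend on $m$.
\end{mainResult}

The order $m^2$ cannot be improved even without failures. The fractions $\frac12$ and $\frac34$ are optimal for stable recovery, unless the aperture is nearly the square of the one used here (Proposition \ref{prop:half}). No linear array, on a grid or not, comes close (Proposition \ref{prop:flat}). We know of no earlier stability guarantee for more than order $m$ sources after the adversarial loss of a constant fraction of the antennas.

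The reason for the difference is the curvature of the sphere. Roughly speaking, a linear array can be blinded by removing the few differences that fall into some short intervals. A superposition of plane waves in $\R^d$ cannot be localized that well: in an aperture of size $N$, it occupies at least a tube of length $N$ and width $\sqrt N$. Such a tube contains about $m^2N^{-(d-1)/2}$ differences. This is a large multiple of $m$ precisely when $N^{d-1}$ is a small multiple of $m^2$.

\subsection{Notation}

Throughout, $d\in\{2,3\}$ and $[m]=\{1,\dots,m\}$. We write $A\lesssim B$ if $A\leq CB$ for a universal constant $C$. The ball with radius $t$ and center $a$ is $B_t(a)$, and $B_t=B_t(0)$. All measures are finite, and $\widehat\mu(\xi)=\int e^{i\sprod{\xi,\theta}}d\mu(\theta)$; the same convention is used for functions. An atomic measure is \emph{$\Delta$-separated} if its atoms have mutual Euclidean distances at least $\Delta$.

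\section{Theory}

We first describe the model, then state the sampling theorem on which the argument rests, and then the main result and its converses. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Physical Model}

The antennas sit at $x_1,\dots,x_m\in\R^d$, in units of the wavelength divided by $2\pi$. Antenna $k$ receives $\sum_jw_j(t)e^{i\sprod{x_k,\theta_j}}$, where the amplitudes $w_j$ are uncorrelated and $\E|w_j|^2=c_j$. The covariance matrix is therefore $M\mu_0$, where
\[
(M\mu)_{kl}=\widehat\mu(x_k-x_l).
\]
We observe a matrix $b$ with $\norm{b-M\mu_0}_I\leq\bar e$. The number $\bar e$ accounts for noise and for the finite number of snapshots. Nothing is assumed about $b_{kl}$ if $k\notin I$ or $l\notin I$. The set $I$ may depend on both the array and the sources.

Errors are measured in a filtered norm, as in \cite{source}.

\begin{defi}
Fix an even function $\phi\in C_c^\infty(B_1)$ with $\phi\geq0$ and $\norm{\phi}_2=1$. Constants depending only on $\phi$ count as universal. For a resolution parameter $N$, put $\phi_N(x)=N^{d/2}\phi(Nx)$ and $\norm{z}_\calE=\norm{z*\phi_N}_{L^2(\R^d)}$.
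\end{defi}

\subsection{Sampling on the Difference Set}

Let $PW_N$ be the space of functions $F=\widehat G$, where $G\in L^2(\R^d)$ is supported in the shell $\{||\theta|-1|\leq1/N\}$. Let $x_1,\dots,x_m$ be independent and uniform in $Q=[0,R]^d$. The energy of $F$ seen by antenna $k$ is
\[
Y_k(F)=\frac{R^d}{m^2}\sum_{l\neq k}|F(x_k-x_l)|^2 .
\]
The next theorem says that the energy of every $F$ is shared among the antennas as it would be in a continuous aperture.

\begin{theo}\label{th:sampling}
There is a universal $N_0$ such that the following holds. If $N_0\leq N\leq R\leq N^2$ and $\delta:=R^dN^{-(d+1)/2}/m\leq1$, then
\[
\E\sup_{F\in PW_N,\ \norm{F}_2=1}\ \sum_{k=1}^m\Big|Y_k(F)-\frac{m-1}{m^2}\int_Q|F(x_k-y)|^2dy\Big|\lesssim\sqrt\delta .
\]
\end{theo}

\begin{cor}\label{cor:flat}
In this setting, let $\eta\in(0,1)$ and $T(F)=\int_{|\xi|>\eta R/24}|F|^2$. Outside an event of probability $\lesssim\sqrt\delta/\eta$, all $F\in PW_N$ and all $J\subseteq[m]$ satisfy
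\begin{equation}\label{eq:UL}
\sum_{k\in J}Y_k(F)\leq\Big(\frac{|J|}m+\eta\Big)\norm{F}_2^2,\qquad
\sum_{k=1}^mY_k(F)\geq(1-\eta)\norm{F}_2^2-T(F).
\end{equation}
\end{cor}

Related results exist for independent samples of trigonometric polynomials \cite{gpr} and of Helmholtz solutions \cite{ccd}, and for random arrays observing a scene on a grid \cite{hrs}. They lose logarithmic factors and do not treat adversarial failures.

\subsection{Main Result}

\begin{theo}\label{th:main}
There is a universal $C_0\geq4$ such that for every $\eps\in(0,\frac14)$ there are $c,\kappa,C,m_0>0$ with the following property. Let $m\geq m_0$, $N=cm^{2/(d-1)}$ and $R=\kappa N$. Draw $x_1,\dots,x_m$ independently and uniformly from $[0,R]^d$. With probability at least $1-\eps$, the following statements hold simultaneously for all $I\subseteq[m]$ and all $(C_0/N)$-separated probability measures $\mu_0$ on $\sph^{d-1}$.
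\begin{enumerate}
\item If $|I|\geq(\frac12+\eps)m$, then every measure $\mu\geq0$ on $\sph^{d-1}$ satisfies
\begin{equation}\label{eq:stab}
\norm{\mu-\mu_0}_\calE\leq C\norm{M(\mu-\mu_0)}_I .
\end{equation}
In particular, $\mu_0$ is the unique solution of \eqref{eq:P} for $b=M\mu_0$. If $\norm{b-M\mu_0}_I\leq\bar e$, every solution $\mu_*$ of \eqref{eq:Pe} obeys $\norm{\mu_*-\mu_0}_\calE\leq2C\bar e$.
\item Let $|I|\geq(\frac34+\eps)m$, $\bar e\in(0,\frac12]$ and $\norm{b-M\mu_0}_I\leq\bar e$. Algorithm \ref{alg}, which is given $b$ and $\bar e$ but not $I$, returns $\mu_*\geq0$ with $\norm{\mu_*-\mu_0}_\calE\leq C\bar e$. It solves $\lceil\log_2(1/\bar e)\rceil$ semidefinite feasibility problems of size polynomial in $m$ and $1/\bar e$.
\end{enumerate}
\end{theo}

\begin{rem}
\begin{enumerate}
\item The bound locates peaks. If $\mu_*\geq0$ has no mass within distance $2/N$ of $\theta_j$, then $\mu_**\phi_N$ vanishes on $B_{1/N}(\theta_j)$. The squared powers $c_j^2$ of all sources missed in this way therefore sum to at most $\norm{\mu_*-\mu_0}_\calE^2$.
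\item The theorem is asymptotic. We have not optimized the constants, and the value of $c$ given by the proof is small.
\end{enumerate}
\end{rem}

\subsubsection{Limits for Other Designs}

\paragraph{The Number of Sources.}
Hermitian $m\times m$ matrices form a real space of dimension $m^2$. Hence any $m^2+1$ directions carry a real measure $z\neq0$ with $Mz=0$. The diagonal of $Mz$ shows that $z$ has total mass zero. After scaling, its positive and negative parts are probability measures with the same covariance. So every array needs a separation $\Delta\gtrsim m^{-2/(d-1)}$.

\paragraph{The Two Thresholds.}
Call $(\mu_+,\mu_-)$ a \emph{$\Delta$-pair} if $\mu_\pm$ are probability measures on $\sph^{d-1}$ with disjoint supports and $\mu_++\mu_-$ is $\Delta$-separated. An array that resolves separation $\Delta$ must tell the two apart.

\begin{prop}\label{prop:half}
For every $\eps\in(0,\frac14)$ there is $\tau>0$ with the following property. Consider any $m$ antennas in $\R^d$ with diameter at most $D$. Let $\Delta>0$ and an integer $L\geq1$ satisfy $L\Delta\leq\frac13$ and $D\Delta^2L\leq\tau$. Then there are a set $I$ with $|I|\geq(\frac12-\eps)m$ and a $\Delta$-pair with $L+1$ atoms in total such that
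\[
|(M\mu_+-M\mu_-)_{kl}|\leq8e^{-\tau L},\qquad k,l\in I .
\]
\end{prop}

If $D\leq\Delta^{-2+a}$ with $a\in(0,1]$, we can take $L$ of order $\Delta^{-a}$. For $\Delta=C_0/N$ we have $\norm{\mu_+-\mu_-}_\calE^2\geq4/(L+1)$, so \eqref{eq:stab} fails even with a constant polynomial in $m$.

For unknown faults, split $[m]\setminus I$ into halves $J_+$ and $J_-$. Let $b$ equal $M\mu_+$ on $(I\cup J_+)^2$ and $M\mu_-$ elsewhere. Then $b$ is explained by $\mu_+$ with faulty set $J_-$, and up to noise $8e^{-\tau L}$ by $\mu_-$ with faulty set $J_+$. Thus no method stably corrects $(\frac14+\frac\eps2)m+1$ unknown faults. We leave open what happens for $D\gtrsim\Delta^{-2}$.

\paragraph{Linear and Flat Arrays.}
An array in a hyperplane confuses mirror images and has poor resolution at grazing angles. The following obstruction is different: it occurs near broadside, and for every aperture.

\begin{prop}\label{prop:flat}
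Consider any $m$ antennas in $\R^{d-1}\times\{0\}$. Let $\Delta>0$ and an integer $r\geq1$ satisfy $r\Delta\leq\frac1{100}$. Then there are a set $I$ with $m-|I|\lesssim m^2(r\Delta)^{d-1}$ and a $\Delta$-pair supported within $30^\circ$ of $(0,\dots,0,1)$ such that
\[
|(M\mu_+-M\mu_-)_{kl}|\leq2e^{-r},\qquad k,l\in I .
\]
\end{prop}

At the separation of Theorem \ref{th:main}, the choice $r=\lceil\log^2m\rceil$ shows that polylogarithmically many failures make the noise amplification superpolynomial. To withstand $\eps m$ failures with polynomial amplification, a flat array needs $\Delta^{-(d-1)}=O(m\log^{d-1}m)$.

\section{Numerics}\label{sec:num}

When $I$ is known, \eqref{eq:P} and \eqref{eq:Pe} are convex programs of the kind treated in \cite[Section 3]{source}. When $I$ is unknown, trying all candidates takes exponential time. This section describes a convex relaxation that avoids the search. It is meant as a proof of tractability, and we report no simulations. The principle of imposing as a constraint an inequality that the true set of faults satisfies comes from sum-of-squares methods in robust statistics, see \cite{kkm}.

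Put $\eta=\eps/8$ and $\beta=\frac14-\eps+\eta$. To a real measure $z$ on the sphere, associate $F_z=(2\pi)^{-d/2}\widehat{\phi_N}\,\widehat z\in PW_N$ and the quadratic forms
\[
E(z)=\norm{F_z}_2^2=\norm z_\calE^2,\qquad T(z)=T(F_z),\qquad Y_k(z)=Y_k(F_z)=\sum_{l\neq k}|\lambda_{kl}(z)|^2 .
\]
Here $\lambda_{kl}(z)=\omega_{kl}(Mz)_{kl}$ and $\omega_{kl}=m^{-1}(R/2\pi)^{d/2}\widehat{\phi_N}(x_k-x_l)$. Note that
\begin{equation}\label{eq:omega}
|\lambda_{kl}(z)|=|\lambda_{lk}(z)|,\qquad|\omega_{kl}|\lesssim\kappa^{d/2}/m .
\end{equation}
Set $\sigma=2\bar e\,m\max_{k,l}|\omega_{kl}|$. Choose an $\bar e/(2R)$-net $\Theta$ of the sphere with $|\Theta|\lesssim(R/\bar e)^{d-1}$. We identify vectors $v\in\R^\Theta$ with measures, and $E$ and $Y_k$ with real symmetric matrices.

Let $X$ be a real symmetric matrix indexed by $\{0\}\cup\Theta$, and let $p$ be a real polynomial of degree at most two in $v$. We write $X[p]$ for the bilinear pairing that equals $p(v)$ when $X=(1,v)(1,v)^\top$. If $X\succeq0$ and $p\geq0$ on $\R^\Theta$, then $X[p]\geq0$.

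Given an estimate $v'\geq0$ and a radius $r$, consider the problem of finding $X,X_1,\dots,X_m\succeq0$ and $t_{kl}\geq0$ such that
\begin{align}
&X[1]=1,\qquad X_k[1]\leq1\ \ (k\in[m]),\qquad X[v_\theta]\geq0\ \ (\theta\in\Theta),\label{eq:s1}\\
&(X-X_k-X_l)\big[|\lambda_{kl}(v)-\omega_{kl}b_{kl}|^2\big]\leq t_{kl}\ \ (k\neq l),\qquad\textstyle\sum_{k\neq l}t_{kl}\leq\sigma^2,\label{eq:s2}\\
&\textstyle\sum_kX_k\otimes Y_k\preceq\beta\,X\otimes E,\label{eq:s3}\\
&X[T(v-v')]\leq\eta r^2.\label{eq:s4}
\end{align}
In the intended solution, $X_k=X$ if antenna $k$ is faulty and $X_k=0$ otherwise.

\begin{alg}\label{alg}
Start with $v'=0$ and $r=1$. Repeat $\lceil\log_2(1/\bar e)\rceil$ times: find a solution of \eqref{eq:s1}--\eqref{eq:s4}, then replace $v'$ by $(X[v_\theta])_{\theta\in\Theta}$ and $r$ by $r/2+4\sigma/\eps$. Output $\mu_*=v'$.
\end{alg}

\section{Proofs}\label{sec:proofs}

\subsection{Sampling on the Difference Set}

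The hypotheses of Theorem \ref{th:sampling} are in force throughout this subsection. Let $\zeta_k,\zeta'_l$ be independent uniform signs. We use four standard facts \cite[Lemma 6.3, Theorems 4.4 and 4.12]{lt}, \cite[Section 4.2]{ledoux}.
\begin{itemize}
\item[(F1)] Independent random vectors $V_k$ in a normed space obey $\E\norm{\sum(V_k-\E V_k)}\leq2\E\norm{\sum\zeta_kV_k}$.
\item[(F2)] For vectors $v_k$ and complex numbers $|a_k|\leq1$, we have $\E\norm{\sum\zeta_ka_kv_k}\leq2\E\norm{\sum\zeta_kv_k}$.
\item[(F3)] For bounded $A\subset\R^m$, we have $\E\sup_{t\in A}\big|\sum\zeta_k|t_k|\big|\leq2\E\sup_{t\in A}|\sum\zeta_kt_k|$.
\item[(F4)] A convex $L$-Lipschitz function of $(\zeta_k)$ exceeds its mean by $tL$ with probability at most $Ce^{-t^2/C}$, where $C$ is universal.
\end{itemize}

\subsubsection{Lattice Points in a Thin Shell}

Let $\Gamma=(2\pi/R)\Z^d$ and $\Lambda=\{\theta\in\Gamma:||\theta|-1|\leq12/N\}$, so that $\Lambda=-\Lambda$. For a large universal constant $C_1$, put
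\[
n=C_1R^d/N,\qquad\nu=C_1R^dN^{-(d+1)/2},\qquad\gamma=C_1N^{-1/4}.
\]
Since $N\leq R\leq N^2$,
\begin{equation}\label{eq:sizes}
\sqrt n\leq\nu=C_1\delta m,\qquad\log n\lesssim\log N .
\end{equation}
Curvature enters the proof only through the next lemma. The geometry is that of the classical $L^4$ restriction estimates, see \cite{stein}.

\begin{lem}\label{lem:shell}
We have $|\Lambda|\leq n$. Moreover, for all $a,w\in\R^d$:
\begin{enumerate}
\item At most $\nu$ points $\theta\in\Lambda\cap(w-\Lambda)$ satisfy $|\theta-a|\leq|w|$.
\item At most $\gamma n^2$ triples in $\Lambda^3$ have sum $w$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h=20/N\leq\frac1{100}$ and $\Sigma=\{||\theta|-1|\leq h\}$. Surround each lattice point by a cube of side $2\pi/R$. This bounds a number of lattice points by $R^d$ times the volume of the corresponding set, with $\Lambda$ replaced by $\Sigma$ and radii increased by $h$. We have $\vol(\Sigma\cap B_t(a))\lesssim ht^{d-1}$, and in particular $|\Lambda|\leq n$.

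Let $w\neq0$ and $\theta\in\Sigma\cap(w-\Sigma)$. Write $\theta=tw/|w|+\theta^\perp$ with $\theta^\perp\perp w$. Since $\big||\theta|^2-|w-\theta|^2\big|\leq4h$, we get $\big|t-|w|/2\big|\leq2h/|w|$. For fixed $t$, the number $|\theta^\perp|^2$ lies in an interval of length $4h$. As $d\in\{2,3\}$, this confines $\theta^\perp$ to a set of measure $\lesssim h^{(d-1)/2}$. Hence
\begin{equation}\label{eq:vol}
\vol(\Sigma\cap(w-\Sigma))\lesssim h^{(d+1)/2}/|w|.
\end{equation}

1. For $|w|\geq1$, use \eqref{eq:vol}. For $|w|\leq\sqrt h$, use the bound on $\vol(\Sigma\cap B_{2\sqrt h}(a))$. In the remaining range, $|t|\leq0.7$. Thus $\theta^\perp$ lies in a shell in $\R^{d-1}$ of radius at least $0.7$ and thickness $\lesssim h$, and also in a ball of radius $2|w|$. The volume in question is then $\lesssim(h/|w|)\cdot h|w|^{d-2}\leq h^{(d+1)/2}$.

2. There are $\lesssim nN^{-1/4}$ points $\theta_3\in\Lambda$ with $|w-\theta_3|\leq N^{-1/4}$, and each is the last entry of at most $n$ triples. By \eqref{eq:vol} applied to $w-\theta_3$, every other $\theta_3$ is the last entry of $\lesssim R^dN^{-(d+1)/2+1/4}\leq(R^d/N)N^{-1/4}$ triples.
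\end{proof}

\subsubsection{Two Estimates Without Logarithms}

Let $x_1,\dots,x_m,y_1,\dots,y_m$ be independent and uniform in $Q$. For $P(\xi)=\sum_{\theta\in\Lambda}f(\theta)e^{i\sprod{\theta,\xi}}$, put $\norm P=\norm f_{\ell^2}$ and
\[
H_P(x)=\sum_l\zeta'_l|P(x-y_l)|^2 .
\]

\begin{lem}\label{lem:moment}
$\E\sup_{\norm P\leq1}\big|\sum_k\zeta_kH_P(x_k)\big|\lesssim n+m\sqrt n$.
\end{lem}

The proof expands a trace into set partitions, as in \cite{crt,gpr}, and encodes walks in the manner of \cite{fk}. To avoid a logarithm, we show that a single graph parameter controls both the weight of a partition and the number of partitions. This parameter is the maximal number of leaves of a spanning tree; its connection with vertices of degree at least three is known from \cite{kw}.

\begin{proof}
\emph{Expansion:} The supremum is the operator norm of the Hermitian matrix
\[
A_{\theta\theta'}=\Big(\sum_k\zeta_ke^{i\sprod{\theta-\theta',x_k}}\Big)\Big(\sum_l\zeta'_le^{-i\sprod{\theta-\theta',y_l}}\Big),\qquad\theta,\theta'\in\Lambda .
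\]
For a partition $\pi$ of the cyclically ordered set $[q]$ into $|\pi|$ blocks, let $W(\pi)$ be the set of $(\theta_1,\dots,\theta_q)\in\Lambda^q$ with
\begin{equation}\label{eq:flow}
\sum_{i\in B}(\theta_i-\theta_{i+1})=0\quad\text{for every block }B.
\end{equation}
Put $\varrho(\pi)=|W(\pi)|/n^{q-|\pi|+1}$.

Let $q$ be even. The two factors of $A$ are independent, and nontrivial characters of $\Gamma$ have mean zero on $Q$. Hence $\E\tr A^q=\sum_{\boldsymbol\theta\in\Lambda^q}a(\boldsymbol\theta)^2$. Here $a(\boldsymbol\theta)$ counts the maps $[q]\to[m]$ whose level sets have even sizes and form a partition $\pi$ with $\boldsymbol\theta\in W(\pi)$. So $a\leq\sum_{|\pi|\leq q/2}m^{|\pi|}\mathbf 1_{W(\pi)}$, and the triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:trace}
\E\tr A^q\leq n^{q+1}\max(1,m^2/n)^{q/2}\Big(\sum_\pi\varrho(\pi)^{1/2}\Big)^2 .
\end{equation}
We will bound the last sum, taken over all partitions, by $C^q$ for some $q\gtrsim\log n$.

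\emph{Reduction:} As long as at least two positions remain, apply one of the following moves if possible.
\begin{itemize}
\item[(a)] Delete a position $i$ that lies in the same block as its current cyclic predecessor. The variable $\theta_i$ cancels in \eqref{eq:flow}, so $|W|$ is divided by $|\Lambda|\leq n$.
\item[(b)] Delete a position $i$ that forms a block by itself. Its constraint is $\theta_i=\theta_{i+1}$, so $|W|$ is unchanged.
\end{itemize}
Neither move decreases $\varrho$. We end with a \emph{reduced} partition $\pi'$, to which no move applies.

In each move (a), draw a chord from the deleted position to its predecessor. All positions between the two have already been deleted, so no later chord crosses this one. The partition $\pi$ is determined by $\pi'$, the set of surviving positions and the set of chords. A noncrossing set of chords is part of a triangulation of the $q$-gon, so there are at most $4^q\cdot4^q$ of them. Thus each $\pi'$ arises from at most $32^q$ partitions.

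If $\pi'$ has one position, then $\varrho(\pi')\leq1$. Otherwise, form a multigraph whose vertices are the blocks of $\pi'$. For each position $i$, join the blocks of $i-1$ and $i$ by an edge carrying the variable $\theta_i$. This multigraph is connected, has no loops, and has minimum degree at least four. Condition \eqref{eq:flow} says that at each vertex a signed sum of the incident variables vanishes. Let $\mathcal G$ be the underlying simple graph, and let $t\geq2$ be the largest number of leaves of a spanning tree of $\mathcal G$.

\emph{Weight of a reduced partition:} We claim that $\varrho(\pi')\leq\gamma^{t/8}$. Root a spanning tree with $t$ leaves, and let $S$ be its set of leaves other than the root. Then $|S|\geq t/2$. List the vertices outside $S$ first, parents before children, and then $S$ in random order. Every vertex except the root has an edge to an earlier vertex. For each vertex of $S$, fix three incident edges of the multigraph. With probability at least $\frac14$, the vertex comes after their other endpoints. So in some order, at least $t/8$ vertices have three or more edges to earlier vertices.

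Now go through the vertices from last to first, and at each vertex choose the variables on its $j$ edges to earlier vertices. The other incident variables have been chosen already, so a signed sum of these $j$ variables is prescribed. This leaves at most $n^{j-1}$ choices if $j\geq1$. If $j\geq3$, it leaves at most $\gamma n^{j-1}$, by Lemma \ref{lem:shell} and $\Lambda=-\Lambda$. Since $\gamma\leq1$ for large $N_0$, multiplying proves the claim.

\emph{Number of reduced partitions:} Every forest in $\mathcal G$ extends to a spanning tree. Applied to one star, this shows that all degrees in $\mathcal G$ are at most $t$. Next, take a maximal family of vertices of degree at least three with mutual distances at least three. Their stars are disjoint. A tree has more leaves than vertices of degree at least three, so the family has at most $t$ members. Every vertex of degree at least three is within distance two of the family, so there are at most $t(1+t^2)$ such vertices. The number of edges of $\mathcal G$ outside a spanning tree is therefore
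\[
1+\tfrac12\sum_v(\deg v-2)\leq1+\tfrac12t^2(1+t^2)\leq t^4 .
\]
Read the positions of $\pi'$ in order. Each step opens a new block, or follows a previously used edge of $\mathcal G$ (at most $t$ options), or follows a new edge to an old block (at most $q$ options). The steps of the first kind form a spanning tree. Hence there are at most $\min(t^4,q)\leq tq^{3/4}$ steps of the third kind. The number of reduced partitions of length at most $q$ with parameter $t$ is thus at most
\[
q\,(t+2)^q\,q^{tq^{3/4}}\leq e^{C_2tq}
\]
for a universal $C_2$.

\emph{Conclusion:} Let $q$ be the largest even integer with $e^{C_2q}\gamma^{1/16}\leq\frac12$. For large $N_0$, we have $q\geq2$ and $q\gtrsim\log N\gtrsim\log n$. Moreover,
\[
\sum_\pi\varrho(\pi)^{1/2}\leq32^q\Big(1+\sum_{t\geq2}e^{C_2tq}\gamma^{t/16}\Big)\leq2\cdot32^q .
\]
Taking $q$-th roots in \eqref{eq:trace} finishes the proof.
\end{proof}

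\begin{lem}\label{lem:L2}
$\E\sup_{\norm P\leq1}\big(R^{-d}\int_QH_P^2\big)^{1/2}\lesssim\sqrt{m\nu}$.
\end{lem}

\begin{proof}
Put $B(u)=\sum_l\zeta'_le^{-i\sprod{u,y_l}}$ and $f_j=|f(\theta_j)|$. Parseval's identity gives
\[
R^{-d}\int_QH_P^2\leq\sum_{\theta_1-\theta_2=\theta_3-\theta_4}|B(\theta_1-\theta_2)|^2f_1f_2f_3f_4 .
\]
For each quadruple, let $v=\theta_1-\theta_3=\theta_2-\theta_4$ and $w=\theta_1+\theta_4=\theta_2+\theta_3$.

If $|v|\leq|w|$, bound the product by $\frac12(f_1^2f_4^2+f_2^2f_3^2)$. Given $(\theta_1,\theta_4)$, the point $\theta_3$ lies in $\Lambda\cap(w-\Lambda)$, within distance $|w|$ of $\theta_1$. Given $(\theta_2,\theta_3)$, the point $\theta_1$ lies in the same set, within distance $|w|$ of $\theta_3$.

If $|w|<|v|$, bound the product by $\frac12(f_1^2f_3^2+f_2^2f_4^2)$. Given $(\theta_1,\theta_3)$, the point $\theta_2$ lies in $\Lambda\cap(v-\Lambda)$, within distance $|v|$ of $-\theta_3$. Given $(\theta_2,\theta_4)$, the point $\theta_1$ lies in the same set, within distance $|v|$ of $-\theta_4$.

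In all four cases, Lemma \ref{lem:shell} leaves at most $\nu$ quadruples for the given pair, and these have distinct values of $\theta_1-\theta_2$. Hence there is a deterministic family of at most $4n^2$ sets $\Omega\subseteq\Lambda-\Lambda$, each of size at most $\nu$, such that
\[
\sup_{\norm P\leq1}R^{-d}\int_QH_P^2\leq2\max_\Omega\norm B_{\ell^2(\Omega)}^2 .
\]
Let $b_*$ be the maximum of $|\sum_le^{i\sprod{u-u',y_l}}|$ over distinct $u,u'\in\Lambda-\Lambda$. By Hoeffding's inequality, $\E b_*\lesssim\sqrt{m\log n}$. For fixed $(y_l)$, the norm $\norm B_{\ell^2(\Omega)}$ is a convex function of the signs, with mean at most $\sqrt{m\nu}$. Its squared Lipschitz constant is at most the norm of the matrix $(\sum_le^{-i\sprod{u-u',y_l}})_{u,u'\in\Omega}$, which is at most $m+\nu b_*$. By (F4) and a union bound,
\[
\E\max_\Omega\norm B_{\ell^2(\Omega)}\lesssim\sqrt{m\nu}+\big((m+\nu\sqrt{m\log n})\log n\big)^{1/2}.
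\]
The right side is $\lesssim\sqrt{m\nu}$, because \eqref{eq:sizes} gives $\log^3n\lesssim\nu\lesssim m$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:sampling}}

\begin{proof}[Proof of Theorem \ref{th:sampling}]
\emph{Polynomials:} Let $Z_*=\sup_{\norm P\leq1}\sum_k|H_P(x_k)|$. Condition on $(y_l,\zeta'_l)$ and apply (F1) and (F3) to the $x_k$. Together with the last two lemmas and \eqref{eq:sizes}, this gives
\begin{equation}\label{eq:Zstar}
\E Z_*\leq m\,\E\sup_PR^{-d}\!\int_Q|H_P|+4\,\E\sup_P\Big|\sum_k\zeta_kH_P(x_k)\Big|
\lesssim m\sqrt{m\nu}+n+m\sqrt n\lesssim m^2\sqrt\delta .
\end{equation}

\emph{From polynomials to $PW_N$:} Let $U=[0,2\pi/R)^d$, a set of diameter less than $11/N$. For $F=\widehat G\in PW_N$ with $\norm F_2=1$ and $\tau\in U$, let $P_\tau$ have the coefficients $|U|\,G(\theta+\tau)$, $\theta\in\Lambda$. Then
\[
F(\xi)=\frac1{|U|}\int_Ue^{i\sprod{\tau,\xi}}P_\tau(\xi)\,d\tau,\qquad\frac1{|U|}\int_U\norm{P_\tau}^2d\tau=R^{-d}.
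\]
Define
\[
Z(u)=\sup_{\norm P,\norm{P'}\leq1}\sum_k\Big|\sum_l\zeta'_le^{-i\sprod{u,y_l}}(P\overline{P'})(x_k-y_l)\Big| .
\]
By (F2) and polarization, $\E Z(u)\leq2\E Z(0)\leq4\E Z_*$. Expanding $|F|^2$ and using $2ab\leq a^2+b^2$, we obtain
\[
\sum_k\Big|\sum_l\zeta'_l|F(x_k-y_l)|^2\Big|\leq\frac1{|U|^2}\iint_{U\times U}\norm{P_\tau}\norm{P_{\tau'}}Z(\tau-\tau')\,d\tau\,d\tau'\leq\frac{R^{-d}}{|U|}\int_{U-U}Z(u)\,du .
\]
The right side does not depend on $F$. By \eqref{eq:Zstar},
\begin{equation}\label{eq:dec}
\E\sup_F\sum_k\Big|\sum_l\zeta'_l|F(x_k-y_l)|^2\Big|\lesssim R^{-d}m^2\sqrt\delta .
\end{equation}

\emph{Decoupling:} Put $h_{kl}=|F(x_k-x_l)|^2-R^{-d}\int_Q|F(x_k-y)|^2dy$. The quantity to be bounded is $R^dm^{-2}\,\E\sup_F\sum_k|\sum_{l\neq k}h_{kl}|$. For a uniformly random $J\subseteq[m]$, we have $\sum_{l\neq k}h_{kl}=4\,\E_J\big(\mathbf 1_{k\in J}\sum_{l\notin J}h_{kl}\big)$. It therefore suffices to bound $\E\sup_F\sum_{k\in J}|\sum_{l\notin J}h_{kl}|$ for each fixed $J$.

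Given $(x_k)_{k\in J}$, the terms with different $l$ are independent and centered. By (F1), the expectation is at most twice the left side of \eqref{eq:dec}, with $k$ restricted to $J$ and $l$ to its complement. Restoring the missing $k$ adds nonnegative terms. Restoring the missing $l$ can only increase the expectation, by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
Since $\delta\geq1/m$, we may assume $m\geq4/\eta$; otherwise the probability bound is void. By Markov's inequality, the supremum in Theorem \ref{th:sampling} is at most $\eta/4$ outside an event of probability $\lesssim\sqrt\delta/\eta$. This gives the first inequality in \eqref{eq:UL}.

An antenna lies within $\eta R/24$ of $\partial Q$ with probability at most $\eta/4$. By Chebyshev's inequality, at most $\eta m/2$ antennas do so, outside an event of probability at most $4/(\eta m)\leq4\delta/\eta$. All other antennas satisfy $\int_Q|F(x_k-y)|^2dy\geq\norm F_2^2-T(F)$. Hence
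\[
\sum_kY_k(F)\geq\big(1-\tfrac1m\big)\big(1-\tfrac\eta2\big)\big(\norm F_2^2-T(F)\big)-\tfrac\eta4\norm F_2^2,
\]
which implies the second inequality.
\end{proof}

\subsection{Recovery of Separated Sources}

It remains to control the term $T$. We use the notation of Section \ref{sec:num}. The next lemma is a local form of the familiar argument for positive measures, in which one tests against nonnegative functions that vanish at the sources \cite{dcg,mc}.

\begin{lem}\label{lem:cone}
There is a universal $\Delta_0\geq12$ such that the following holds. If $\mu\geq0$ and $\mu_0$ are real measures on $\sph^{d-1}$, and $\mu_0$ is $(\Delta_0/N)$-separated, then $z=\mu-\mu_0$ obeys $\int|\xi|^2|F_z(\xi)|^2d\xi\lesssim N^2E(z)$.
\end{lem}

\begin{proof}
We prove this for compactly supported measures on $\R^d$. By scaling, we may then take $N=1$. Implicit constants below do not depend on $\Delta_0$. Define
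\[
g(y)=\sup\Big\{\Big|\int\varphi\,dz\Big|:\ \varphi\in C_c^2(B_1(y))\text{ real},\ \norm\varphi_{C^2}\leq1\Big\}.
\]
This function is bounded, lower semicontinuous and compactly supported. Take $\psi\in C_c^\infty(B_1)$ with integral one. Writing $u=\int u\,\psi(\cdot-y)\,dy$, we see that
\begin{equation}\label{eq:local}
\Big|\int u\,dz\Big|\lesssim\int\norm u_{C^2(B_1(y))}\,g(y)\,dy,\qquad u\in C^2(\R^d).
\end{equation}
Young's inequality now gives $\int|\xi|^2|F_z|^2=\norm{z*\nabla\phi}_2^2\lesssim\norm g_2^2$. Also, $\widehat\phi\geq\cos(1)\int\phi$ on $B_1$. It therefore suffices to prove $\norm g_2\lesssim\norm{\widehat z}_{L^2(B_1)}$.

Fix a Schwartz function $K\geq0$ with $K\geq1$ on $B_1$ and with $\widehat K$ supported in $B_1$. Put $K_\alpha(x)=x^\alpha K(x)$. Let $0\leq\chi\leq1$ be a cutoff that equals one on $B_{\Delta_0/4}$, is supported in $B_{\Delta_0/3}$, and has $\norm\chi_{C^2}\lesssim1$. Its support contains at most one atom $\theta$ of $\mu_0$. If there is none, put $\theta=0$.

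Let $\varphi$ be a test function in the definition of $g(0)$. There are polynomials $p_1,p_2$ of degree at most two, with coefficients of size $\lesssim1$, such that
\[
|\varphi-p_1K|\leq p_2K\ \text{ on }\R^d,\qquad p_2(\theta)=0 .
\]
Indeed, for $|\theta|\geq2$, take $p_1=0$ and $p_2=4|x-\theta|^2/|\theta|^2$. For $|\theta|<2$, let $p_1$ be the first order Taylor polynomial at $\theta$ of $\varphi/K$, extended by zero outside $B_1$, and take $p_2=C|x-\theta|^2$.

The two functions $\chi\cdot(p_2K\pm(\varphi-p_1K))$ are nonnegative and vanish at all atoms of $\mu_0$. So their integrals against $z$ are nonnegative. Since $\chi\varphi=\varphi$, it follows that
\[
g(0)\lesssim\sum_{|\alpha|\leq2}\Big|\int\chi K_\alpha\,dz\Big| .
\]
Apply \eqref{eq:local} to $(1-\chi)K_\alpha$, and repeat the argument with the origin moved to $y$. This yields
\[
g(y)\lesssim\sum_{|\alpha|\leq2}\Big|\int K_\alpha(x-y)\,dz(x)\Big|+\int_{|y'|\geq\Delta_0/4-1}\frac{g(y+y')}{(1+|y'|)^{d+1}}\,dy' .
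\]
Each $\widehat{K_\alpha}$ is bounded and supported in $B_1$. Taking $L^2$-norms therefore gives $\norm g_2\lesssim\norm{\widehat z}_{L^2(B_1)}+\Delta_0^{-1}\norm g_2$. For large $\Delta_0$, the last term can be absorbed.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Put $C_0=2\Delta_0$ and recall that $\eta=\eps/8$. For $z$ as in Lemma \ref{lem:cone}, we have $T(z)\lesssim(\eta\kappa)^{-2}E(z)$. Choose $\kappa\geq1$ so large that
\begin{equation}\label{eq:tail}
T(z)\leq\eta E(z)\quad\text{for all such }z .
\end{equation}
Next, $\delta=\kappa^dc^{(d-1)/2}$. Choose $c$ so small that $\delta\leq1$ and the exceptional probability in Corollary \ref{cor:flat} is at most $\eps$. Finally, choose $m_0$ so that $N\geq\max(N_0,\kappa)$. From now on, assume \eqref{eq:UL}.

Every pair outside $I\times I$ has an index outside $I$. By \eqref{eq:omega} and \eqref{eq:UL}, every real measure $z$ on the sphere therefore satisfies
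\begin{equation}\label{eq:key}
\sum_{k,l\in I,\,k\neq l}|\lambda_{kl}(z)|^2\geq\sum_kY_k(z)-2\sum_{k\notin I}Y_k(z)\geq\Big(\frac{2|I|}m-1-3\eta\Big)E(z)-T(z).
\end{equation}

1. Let $z=\mu-\mu_0$. By \eqref{eq:tail}, the right side of \eqref{eq:key} is at least $(2\eps-4\eta)E(z)\geq\eps E(z)$. By \eqref{eq:omega}, the left side is $\lesssim\kappa^d\norm{Mz}_I^2$. This proves \eqref{eq:stab}.

For $b=M\mu_0$, the diagonal constraints of \eqref{eq:P} force $\mu(\sph^{d-1})=1$. Hence $\mu_0$ is a solution, and every solution has $TV$-norm one and is positive. By \eqref{eq:stab}, its difference $z$ from $\mu_0$ has $\widehat z=0$ on $B_N$. Since $\widehat z$ is analytic, $z=0$. Finally, $\mu_0$ is feasible for \eqref{eq:Pe}, so $\norm{M(\mu_*-\mu_0)}_I\leq2\bar e$.

2. Move each atom of $\mu_0$ to a nearest point of $\Theta$, and call the result $v_0$. Then $v_0$ is $(\Delta_0/N)$-separated, $\norm{v_0-\mu_0}_\calE\lesssim\bar e$, and $\norm{b-Mv_0}_I\leq2\bar e$. We show by induction that Algorithm \ref{alg} maintains
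\[
v'\geq0,\qquad\norm{v'-v_0}_\calE\leq r .
\]
This holds at the start, since $\norm{v_0}_\calE\leq1$. Whenever it holds, \eqref{eq:tail} gives $T(v'-v_0)\leq\eta r^2$.

\emph{Feasibility:} Take $X=(1,v_0)(1,v_0)^\top$. Let $X_k=X$ for $k\notin I$ and $X_k=0$ for $k\in I$. For distinct $k,l\in I$, put $e_{kl}=\lambda_{kl}(v_0)-\omega_{kl}b_{kl}$ and $t_{kl}=|e_{kl}|^2$, and let all other $t_{kl}$ vanish. Then $\sum|e_{kl}|^2\leq\sigma^2$, so \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} hold. By \eqref{eq:UL}, $\sum_{k\notin I}Y_k\preceq\beta E$, which gives \eqref{eq:s3}.

\emph{Contraction:} Consider any feasible point, and put $V=X[E(v-v_0)]$. Let $A$ be the linear map $(t,v)\mapsto v-tv_0$. Evaluating the quadratic forms in \eqref{eq:s3} at the vector $\sum_{\theta\in\Theta}A^\top\delta_\theta\otimes\delta_\theta$ gives
\begin{equation}\label{eq:tensor}
\sum_kX_k[Y_k(v-v_0)]\leq\beta V .
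\end{equation}
Write $u_{kl}=\lambda_{kl}(v-v_0)$ and $S^2=\sum X[|u_{kl}|^2]$. Here and below, sums run over distinct $k,l\in I$. The polynomial in \eqref{eq:s2} is $|u_{kl}+e_{kl}|^2$. For $X'\succeq0$, the map $u\mapsto X'[|u|^2]^{1/2}$ is a seminorm on affine functions. Using the triangle inequality twice, together with \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:tensor}, we get
\[
S\leq2\sigma+\Big(\sum(X_k+X_l)[|u_{kl}+e_{kl}|^2]\Big)^{1/2}
\leq4\sigma+\Big(\sum(X_k+X_l)[|u_{kl}|^2]\Big)^{1/2}\leq4\sigma+\sqrt{2\beta V}.
\]
On the other hand, \eqref{eq:key} holds for every $z=v-v_0$ with $v\in\R^\Theta$, so we may apply $X$ to it. Since $X[T(v-v_0)]\leq2X[T(v-v')]+2T(v'-v_0)\leq4\eta r^2$, this gives
\[
S^2\geq(1-\eta-2\beta)V-4\eta r^2 .
\]
Now $1-\eta-4\beta=4\eps-5\eta\geq3\eps$. Comparing the two bounds, we find
\[
3\eps V\leq\tfrac\eps2r^2+8\sigma\sqrt V+16\sigma^2\leq\tfrac\eps2r^2+\eps V+32\sigma^2/\eps .
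\]
Thus $\sqrt V\leq r/2+4\sigma/\eps$. The new estimate $\bar v=(X[v_\theta])_\theta$ is nonnegative, and $E(\bar v-v_0)=V-X[E(v-\bar v)]\leq V$. This completes the induction.

At the end, $r\leq\bar e+8\sigma/\eps$. Since $\sigma\lesssim\kappa^{d/2}\bar e$ by \eqref{eq:omega}, the claim follows.
\end{proof}

\subsection{Limits for Other Designs}

\begin{proof}[Proof of Proposition \ref{prop:half}]
Let $\theta_j=(j\Delta,\sqrt{1-j^2\Delta^2})$ for $0\leq j\leq L$, with a third coordinate zero if $d=3$. The positive and negative parts of
\[
z=2^{1-L}\sum_{j=0}^L(-1)^j\binom Lj\delta_{\theta_j}
\]
form a $\Delta$-pair. Multiply the first coordinates of the antennas by $\Delta$ and reduce them modulo $2\pi$. By averaging, some arc of length $(1-2\eps)\pi$ contains at least $(\frac12-\eps)m$ of these numbers. Let $I$ be the corresponding set of antennas. For $k,l\in I$ and $\xi=x_k-x_l$, we then have $\Delta\xi_1\equiv a\pmod{2\pi}$ with $|a|\leq(1-2\eps)\pi$.

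Put $H(w)=((1-e^{iw})/2)^L$ and $G(t)=\exp\big(i\xi_2(\sqrt{1-t^2\Delta^2}-1)\big)=\sum_{p\geq0}G_pt^p$. The function $G$ is analytic on the disc $|t|\leq eL$, where it is bounded by $\exp(e^2D\Delta^2L^2)\leq e^{8\tau L}$. Thus $|G_p|\leq e^{8\tau L}(eL)^{-p}$, and
\[
|\widehat z(\xi)|=2^{1-L}\Big|\sum_j(-1)^j\binom Lje^{iaj}G(j)\Big|\leq2\sum_p|G_p|\,|H^{(p)}(a)| .
\]
We always have $|H^{(p)}(a)|\leq L^p$. Since $|\sin(a/2)|\leq\cos(\eps\pi)<1$, there is $\tau_0>0$, depending only on $\eps$, such that $|H(w)|\leq e^{-\tau_0L}$ for all complex $w$ with $|w-a|\leq\tau_0$. For $p\leq\tau_0L$, Cauchy's estimate gives $|H^{(p)}(a)|\leq p!\,\tau_0^{-p}e^{-\tau_0L}\leq L^pe^{-\tau_0L}$. Hence
\[
|\widehat z(\xi)|\leq2e^{8\tau L}\Big(e^{-\tau_0L}\sum_{p\geq0}e^{-p}+\sum_{p>\tau_0L}e^{-p}\Big)\leq8e^{(8\tau-\tau_0)L}.
\]
Take $\tau=\tau_0/9$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
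Let $n$ be the largest even integer not exceeding $1/(8r\Delta)$. Then $n\geq12$ and $1/n\lesssim r\Delta$. Let $w$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,n-1\}$, and put $W(t)=\sum_jw(j)e^{ijt}$. We have
\[
W(\pi)=0,\qquad|W(t)|\leq\min\Big(1,\frac{\pi}{n\dist(t,2\pi\Z)}\Big)^r .
\]
Draw $h_1,\dots,h_{d-1}$ independently and uniformly from $[\Delta,2\Delta]$. For $j\in\{0,\dots,r(n-1)\}^{d-1}$, let $\theta_j$ be the point of the upper hemisphere whose first $d-1$ coordinates are $h_pj_p\in[0,\frac14]$. Put
\[
z=2\sum_j\Big(\prod_{p<d}(-1)^{j_p}w(j_p)\Big)\delta_{\theta_j}.
\]
This measure has total mass zero and $TV$-norm two. Its positive and negative parts therefore form a $\Delta$-pair, supported in the required cap.

For $\xi\in\R^{d-1}\times\{0\}$, we have $\widehat z(\xi)=2\prod_{p<d}W(h_p\xi_p+\pi)$. So $|\widehat z(\xi)|\leq2e^{-r}$ unless
\begin{equation}\label{eq:bad}
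\dist(h_p\xi_p,\pi+2\pi\Z)\leq e\pi/n\quad\text{for all }p<d .
\end{equation}
Since $e\pi/n\leq\pi/2$, the $p$-th condition can hold only if $\Delta|\xi_p|\geq\pi/4$. In that case, $h_p\xi_p$ is uniform on an interval of length at least $\pi/4$, and the condition has probability $\lesssim1/n$. Thus, for some choice of $h$, the number of pairs $(k,l)$ for which $\xi=x_k-x_l$ satisfies \eqref{eq:bad} is $\lesssim m^2(r\Delta)^{d-1}$. Remove one antenna from each of these pairs, and let $I$ consist of the rest.
\end{proof}

\end{document}
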